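# Time Versus Accuracy in the Risk Sensitive Valuation of Independent Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk sensitive $Q$-learning of Neuneier and Mihatsch interpolates between the expected return ($\kappa=0$) and the worst case ($\kappa=1$). At both ends, a portfolio of $m$ independent copies of an $n$-state asset is solved by solving one copy. We determine how much of this survives for fixed $0<\kappa<1$.

Solving $r$ copies jointly gives the portfolio's risk premium within a factor $\lceil m/r\rceil$. For rational $\kappa$, two actions and horizon at most $n^r$, this takes time $n^{O(r)}$. We prove, with no complexity assumption, that for every large fixed $r$ and every fixed $m\ge r$, no deterministic algorithm attains the factor $m/r$ on such assets in time $O(n^{r/100})$.

If $m$ is part of the input, the factor $m^{1-\theta}$ is EXPTIME-hard for every $0<\theta<1$, even when the asset is a Markov chain and there is nothing to decide. With a polynomial horizon it is PSPACE-hard. These lower bounds hold for every law-invariant coherent one-step rule except the mixtures of mean and worst case, which decompose exactly.

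## 1 WHY A LITTLE CAUTION CAN BE EXPENSIVE

Large Markov decision problems (MDPs) are often assembled from small independent parts. If the parts have separate controls and their rewards add, the expected return criterion lets us solve them one at a time. So does the worst case criterion of Heger (1994).

A natural example is a portfolio of unrelated assets. With investment in mind, Neuneier & Mihatsch (1999) joined the two criteria by weighting positive and negative temporal differences unequally. They emphasize that their method needs neither a new cost model nor additional state variables. Their experiment has one stock. With $m$ assets, their equation lives on a product space of size $n^m$, which is never needed at $\kappa=0$ or $\kappa=1$. We ask how far any algorithm can avoid this space in between, even approximately.

Their criterion is a Markov risk measure in the sense of Ruszczyński (2010), and hence a robust MDP (Iyengar, 2005). Algorithms for such problems, including the recent ones of Zhong & Ye (2026), work with an explicitly listed state space. Compactly described MDPs are known to be hard when their parts interact. Shared variables give EXPTIME-hardness (Littman, 1997), a shared activation budget gives PSPACE-hardness (Papadimitriou & Tsitsiklis, 1999), and steering a population by a common action is EXPTIME-complete (Gimbert, Mascle & Totzke, 2024). Two further results are close in form to ours. Adachi, Iwata & Kasai (1984) proved unconditional $n^{\Omega(k)}$ bounds for games with $k$ pebbles. Condon, Feigenbaum, Lund & Shor (1995) showed that the largest number of automata accepting a common word is PSPACE-hard to approximate within some polynomial factor.

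Our assets share no variable, budget, action or input. They are identical copies with independent noise, and only the risk criterion connects them. Nevertheless, the simple method of solving a few copies and extrapolating is optimal up to a constant factor in the exponent. Section 2 sets up the problem and section 3 states the results. Section 4 constructs an artificial bond market whose valuation carries out an arbitrary computation, and section 5 derives the lower bounds.

## 2 RISK SENSITIVE PORTFOLIOS

All random variables take finitely many values with rational probabilities. An *asset* is an MDP with $n$ states, an initial state, a finite action set $U$, transition probabilities $p_{ij}(u)$ and rational rewards $g_i(u)$. The discount factor is $\gamma=1-1/H$, where the integer $H$ is the *horizon*. For $|\kappa|<1$, the optimality equation of Neuneier & Mihatsch is

$$0=\sum_j p_{ij}(u)\,\mathcal X^\kappa\Big(g_i(u)+\gamma\max_{u'}Q_\kappa(j,u')-Q_\kappa(i,u)\Big),\qquad \mathcal X^\kappa(z)=z-\kappa|z|. \tag{1}$$

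It is convenient to use losses $\ell=-g$. For $0\le\kappa\le1$ put

$$\rho_\kappa(Z)=\min\big\{e:\ E\big[(Z-e)+\kappa|Z-e|\big]\le0\big\}. \tag{2}$$

This is an expectile (Newey & Powell, 1987). We have $\rho_0=E$, and $\rho_1(Z)=\max Z$ is the largest value of positive probability.

More generally, a *coherent rule* (Artzner et al., 1999) is a functional $\rho$ that depends only on the law of $Z$, is monotone, positively homogeneous and subadditive, and satisfies $\rho(Z+c)=\rho(Z)+c$. Each $\rho_\kappa$ is coherent, because $z+\kappa|z|$ is nondecreasing and sublinear. Every coherent rule satisfies

$$\rho(Z)\ge\rho\big(E[Z\mid Y]\big),\qquad\text{in particular}\quad \rho(Z)\ge EZ. \tag{3}$$

To see this, split the probability space into equally likely atoms and average $Z$ over all permutations of the atoms that preserve $Y$.

A *portfolio* consists of $m$ copies of one asset. Each copy has its own action, the copies move simultaneously and independently, and their losses add. Its value is the fixed point of the monotone $\gamma$-contraction

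$$W_m(x)=\min_{u\in U^m}\Big\{\ell(x,u)+\gamma\,\rho\big(W_m(X')\big)\Big\}, \tag{4}$$

where $X'$ is the successor of the joint state $x$ under $u$. For $\rho=\rho_\kappa$ with $\kappa<1$, this is (1) with $W_m=-\max_uQ_\kappa$. Without an argument, $W_m$ denotes the value when all copies are in the initial state. We write $\overline W_m$ for the value under $\rho=E$ and define the *risk premium*

$$R_m=W_m-\overline W_m.$$

An algorithm *attains the factor* $F$ if it outputs $v$ with $v\le R_m\le Fv$.

We shall use the standard game interpretation of (4). Call a law $q$ for the random draws of one time step *admissible* if $E_qZ\le\rho(Z)$ for every function $Z$ of these draws. Here $\rho$ is evaluated under the true law. The true law is admissible by (3). By sublinearity, each $Z$ has an admissible $q$ with $E_qZ=\rho(Z)$.

Thus $W_m$ is the value of a discounted game. At each step the investor chooses actions, and then *nature* chooses an admissible law. The investor minimizes the expected discounted loss and nature maximizes it. Both may use the whole history.

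## 3 PROPERTIES OF THE PORTFOLIO VALUE

We begin with what can be done cheaply. The characterization in part (b) also follows from the theory of Mu, Pomatto, Strack & Tamuz (2024). We give a direct proof.

**Lemma 1 (Decomposition Property)** *Let $\rho$ be a coherent rule.*

*(a) For $r\le m$,*

$$0\le R_r\le R_m\le\lceil m/r\rceil\,R_r. \tag{5}$$

*(b) The rule is additive on independent variables if and only if*

$$\rho(Z)=(1-\lambda)EZ+\lambda\max Z\qquad\text{for some }\lambda\in[0,1]. \tag{6}$$

*In that case $W_m(x)=\sum_kW_1(x_k)$.*

*Proof.* Let $\mathcal B$ be the operator in (4) for $m+m'$ copies. For $F(x,y)=W_m(x)+W_{m'}(y)$, subadditivity gives $\mathcal BF\le F$, so $W_{m+m'}\le F$. Equality holds for additive rules, and in particular for $E$. For $F(x,y)=W_m(x)+\overline W_{m'}(y)$, conditioning on the first group in (3) gives $\mathcal BF\ge F$, so $W_{m+m'}\ge F$. Hence $R_m\le R_{m+m'}\le R_m+R_{m'}$, which implies (5).

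The rules (6) are clearly additive. Conversely, let $\lambda$ be the infimum of $\rho(1_D)$ over events $D$ of positive probability. By monotonicity it is also the limit as $P(D)\downarrow0$. Let $Z$ be nonconstant with mean $\mu$ and maximum $z^*$, and let $Z_N$ be the average of $N$ independent copies. For $\epsilon>0$,

$$Z_N\le\mu+\epsilon+(z^*-\mu)1_{\{Z_N>\mu+\epsilon\}}.$$

The law of large numbers therefore gives $\limsup\rho(Z_N)\le\mu+\lambda(z^*-\mu)$. Conditioning on whether $Z_N=z^*$ gives

$$\rho(Z_N)\ge\mu_N+\lambda(z^*-\mu_N),\qquad \mu_N=E[Z_N\mid Z_N<z^*]\to\mu. \tag{7}$$

An additive rule has $\rho(Z_N)=\rho(Z)$, and (6) follows. ∎

Call an asset a *bond* if, along every path, its losses are zero except for at most one loss of size 1. A portfolio of bonds has $0\le W_m\le m$. Three consequences of the lemma frame our results.

1. At $\kappa=0$ and $\kappa=1$, one copy suffices. For a bond this takes polynomial time even with $H$ in binary, by linear programming and by $n$ steps of value iteration respectively.

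2. For $0<\kappa<1$, the rule $\rho_\kappa$ is not of the form (6). Independent fair signs $\xi,\xi'$ have $\rho_\kappa(\xi)=\kappa$, but $\rho_\kappa(\xi+\xi')=2\kappa/(2-\kappa)<2\kappa$.

3. For rational $\kappa$, value iteration computes $R_r$ in time polynomial in $(n|U|)^r$, $H$ and the input length. (The values solve a nonsingular rational linear system, so rounding recovers them exactly.) This attains the factor $\lceil m/r\rceil$. Using $\min(2r,m)$ copies attains $m/r$.

The lower bounds concern the following *gap problem*. Given a bond with $\overline W_m\le1/8$, distinguish between

$$W_m\ge m-\tfrac18\qquad\text{and}\qquad W_m\le r-\tfrac78. \tag{8}$$

Any algorithm attaining the factor $m/r$ solves it, since its output is at least $r-1/4$ in the first case and at most $r-7/8$ in the second.

As in the experiment of Neuneier & Mihatsch, the investor will have no influence on the market. An asset has an *uncontrolled market* if its state consists of a market state, which is a Markov chain unaffected by the actions, and an account, which is determined by past actions and market states. Running times refer to multitape Turing machines.

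**Theorem 2** *There is an absolute constant $r_0$ with the following property. Fix a coherent rule not of the form (6), for instance $\rho_\kappa$ with $0<\kappa<1$, and fix $m\ge r\ge r_0$. No deterministic algorithm solves (8) in time $O(n^{r/100})$. This holds for bonds with two actions, an uncontrolled market, $H\le n^r$, and transition probabilities from a finite set depending only on $\rho$.*

For rational $0<\kappa<1$, attaining the factor $m/r$ on these bonds therefore takes time $n^{\Theta(r)}$. The next theorem removes the decisions altogether.

**Theorem 3** *Fix a coherent rule not of the form (6), and consider bonds that are Markov chains, with no actions.*

*(a) Fix a rational $0<\theta<1$. With $m$ in unary, $H$ in binary and $r=\lfloor m^\theta\rfloor$, problem (8) is EXPTIME-hard. For $\rho_\kappa$ with rational $\kappa$ it is EXPTIME-complete.*

*(b) With $H$ in unary, the same problem is PSPACE-hard.*

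*(c) Fix $m\ge r\ge2$ and require $H\le n$. An algorithm solving (8) in time $O(n^\alpha)$, $\alpha\ge1$, detects $r$-cliques in $N$-vertex graphs in time $O(N^{C\alpha})$, where $C$ is absolute.*

By (a), no deterministic polynomial time algorithm can tell whether a buy-and-hold portfolio is valued almost at its worst case or within $m^\theta$ of its expectation. Parts (b) and (c) show that a long horizon is not the only source of difficulty. Under the exponential time hypothesis, (c) forces $\alpha=\Omega(r)$ (Chen et al., 2006). Changing the signs of $\kappa$ and of the rewards transfers Theorem 3 to the risk seeking range $-1<\kappa<0$.

It is instructive to apply $\rho_\kappa$ once to the total discounted loss instead. For the portfolios of Theorem 3, the moments of one copy solve linear equations (Sobel, 1982), and those of the sum follow from the binomial formula. Replacing the Lipschitz function in (2) by a Bernstein polynomial on $[0,m]$ then gives this static value within $\epsilon$. For fixed rational $\kappa<1$, the time is polynomial in the input length and $1/\epsilon$. So the difficulty comes from weighting the temporal differences step by step.

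## 4 CONSTRUCTION: AN ARTIFICIAL BOND MARKET

Fix a coherent rule not of the form (6). The idea is that nature can distort one copy fully, but cannot do so for two copies at once. This limitation lets copies compare bits without observing each other.

By Lemma 1 there are independent $A,B$ with $\rho(A+B)<\rho(A)+\rho(B)$. Since $|\rho(Z)-\rho(Z')|\le\max|Z-Z'|$, we may perturb, scale and shift them to be nonnegative integers. Choose rationals $a<\rho(A)$ and $b<\rho(B)$ with $a+b>\rho(A+B)$. By (3), $\rho(A+B)\ge EA+\rho(B)$, and symmetrically. Hence

$$EA<a<\rho(A),\qquad EB<b<\rho(B),\qquad\rho(A+B)<a+b. \tag{9}$$

A *window* is a block of $L$ time steps. In an *$A$-test*, a copy draws $A$ afresh at each step of a window, and *passes* if the sum is at least $aL$. A *$B$-test* uses $B$ and $bL$.

**Lemma 4 (Exclusion Property)** *There is $\eta>0$, depending only on $\rho$, such that the following hold with $\delta=e^{-\eta L}$, conditionally on any history before the window.*

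*(i) Under the true law, a test is passed with probability at most $\delta$.*

*(ii) Nature can make any one test pass with probability at least $1-\delta$.*

*(iii) If one copy takes an $A$-test while another takes a $B$-test, then both pass with probability at most $\delta$, whatever nature does.*

*Proof.* In (i) the increments have mean $EA$ or $EB$. In (ii) nature makes their conditional mean $\rho(A)$ or $\rho(B)$. In (iii) the sum of the two increments has conditional mean at most $\rho(A+B)$. In each case apply (9) and the Azuma–Hoeffding inequality. ∎

We also need randomness that nature cannot fully control. The number $\lambda$ in the proof of Lemma 1 is below 1, since otherwise (7) with $N=1$ would give $\rho=\max$. So there are a power of two $K\ge2$ and a rational $0<h\le1$ such that

$$q(D)\le K^{-h}\quad\text{for every admissible }q\text{ and every event }D\text{ of true probability }1/K. \tag{10}$$

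A *die* is a uniform draw from $K$ values. Under nature's influence, dice form a weak random source of the kind studied by Santha & Vazirani (1986).

The market will simulate a *verifier*. This is a machine with finitely many control states and a tape of $s\ge1$ bits, initially zero. Each control state specifies a tape position. In one step the verifier reads that bit and an external letter from $\{0,1\}^d$, rewrites the bit, and changes its control state. On every letter sequence it accepts or rejects after at least one and at most $T$ steps.

In designated *challenge* states the letter comes from a challenger, and otherwise from a prover. The verifier is *provable* if the prover can force acceptance. If it is not, the challenger can force rejection, because the game is finite. When $2^d=K$, call a random letter sequence *unpredictable* if each challenge letter takes each value with conditional probability at most $K^{-h}$, given the earlier letters. The verifier is *$\zeta$-sound* if it accepts every unpredictable sequence with probability at most $\zeta$.

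**Lemma 5 (Simulation Property)** *Let $1\le r\le m$. Let $M$ be a power of $K$, sufficiently large in terms of $\rho$, with $M^h\ge32m^3$. Suppose a verifier has at most $M$ control states and*

$$s\le M,\qquad 2^s\le M^r,\qquad T\le M2^M.$$

*In time $O(M^C)$, with $C$ absolute, one can construct a bond with $n=M^{15}$ and $H=M^8T$ in either of two versions. The active version, for $d=1$, has two actions and an uncontrolled market. The passive version, for $2^d=K$, is a Markov chain. The transition probabilities lie in a finite set depending only on $\rho$, and:*

*(i) $\overline W_m\le1/8$.*

*(ii) If the verifier is provable, then $W_m\ge m-1/8$.*

*(iii) $W_m\le r-7/8$ holds in the active version if the verifier is not provable, and in the passive version if it is $\zeta$-sound with $\zeta\le1/(16m^2)$.*

*Proof.* Put $L=M^2$. Let $\nu_1,\dots,\nu_M$ be the first $M$ primes above $M$. For large $M$ they are below $M^2$. We describe one copy. To *drop out* means to enter an absorbing state without loss.

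**Labels.** The copy first throws $\log_KM$ dice, which determine its label $k\in\{1,\dots,M\}$.

**Receiving a bit.** This procedure takes $M+M^2$ windows. In the $k$-th of the first $M$ windows, the copy takes an $A$-test. Its bit is 1 if it passes and 0 otherwise.

The remaining windows are indexed by ordered pairs of labels. In window $(k',k'')$, the copy takes an $A$-test if $k=k'$ and its bit is 0. It takes a $B$-test if $k=k''$ and its bit is 1. If it fails one of these later tests, it drops out. In all other windows it waits.

**Rounds.** The copy follows $M$ successive runs of the verifier. It stores the run number, the control state and the residue $w\bmod\nu_k$, where $w<2^s$ is the tape read as an integer. Checking a computation by such fingerprints goes back to Lipton (1990). One step of the verifier is simulated by a round of fixed length:

1. The copy receives $s$ bits, forming a number $\tilde w$. It keeps only $\tilde w\bmod\nu_k$ and the bit at the current tape position. If this residue differs from the stored one, it drops out.
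2. It records a letter of its own. This is the investor's action in the active version and a die in the passive version.
3. It receives a letter of $d$ bits. If the run number is $k$, the control state is a challenge, and the received letter differs from its own, the copy becomes permanently *exempt*.
4. It updates the control state and the residue, using the received letter and the retained tape bit.

On rejection the copy drops out. On acceptance it starts the next run from the initial configuration. After acceptance in run $M$, it *pays* a loss of 1 unless it is exempt, and then drops out.

In the active version, actions affect only the recorded letter and the exemption. These form the account, and the rest of the state is an uncontrolled market.

**Size.** A round lasts at most $5M^5$ steps. The label, run number and control state have at most $M^3$ joint values, and the two residues at most $M^4$. The position within the round has at most $5M^5$ values and the running test sum has $O(M^2)$. Everything else takes boundedly many values. This gives $O(M^{14})$ states, which we pad to $M^{15}$. Each transition uses at most one draw of $A$, of $B$ or of a die, so only finitely many probabilities occur. The table can be written in time $O(M^C)$.

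Put $\Theta=M^7T$ and $\varepsilon=m^2M^{-h}\le1/(32m)$. A correct simulation of all $M$ runs ends before time $\Theta$. For large $M$,

$$\Theta\delta\le M^82^Me^{-\eta M^2}\le1/M\le\varepsilon,\qquad\gamma^\Theta\ge1-\Theta/H\ge1-\varepsilon. \tag{11}$$

Two dice agree with true probability $1/K$. By (10), the labels are therefore distinct except with probability $\varepsilon$, whatever nature does.

**Proof of (i).** To survive the reception of its first bit, a copy must pass a test. By Lemma 4(i), $\overline W_m\le m\delta\le1/8$.

**Proof of (ii).** Nature leaves the dice undistorted. Suppose the labels are distinct. Each of the first $M$ windows of a reception then contains at most one test, so nature can give every copy the same chosen bit, by Lemma 4(i) and (ii). Once the bits agree, each remaining window also contains at most one test, which nature makes pass. Each attempt fails with probability at most $\delta$.

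In this way nature sends the true tape in step 1. In step 3 it sends the prover's winning letter or, at a challenge, the letter recorded by the copy whose label is the run number. If there is no such copy, any letter will do. Unless labels collide or an attempt fails, all runs accept, no copy becomes exempt, and all copies pay before time $\Theta$. Losses are nonnegative, so

$$W_m\ge m\gamma^\Theta(1-\varepsilon-\Theta\delta)\ge m(1-3\varepsilon)\ge m-\tfrac18.$$

**Proof of (iii).** Let $\mathcal G$ be the event that the labels are distinct and that no window before time $\Theta$ contains both a passed $A$-test and a passed $B$-test. With distinct labels, a window has at most one test of each kind. Lemma 4(iii) and (11) give $P(\mathcal G^c)\le2\varepsilon$ under all strategies.

On $\mathcal G$, all copies that survive a reception before time $\Theta$ hold the same bit. Indeed, if label $k'$ held 0 and label $k''$ held 1, both would have passed in window $(k',k'')$.

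Suppose that $\mathcal G$ occurs and that a set $I$ of at least $r$ copies eventually pays. We claim that the copies in $I$ receive the same letters and track the verifier correctly on those letters, through all $M$ runs.

Assume this holds up to the start of some round. The round then ends before time $\Theta$. The copies in $I$ have yet to pay, so they survive its receptions and obtain a common $\tilde w$. This number agrees with the true tape $w$ modulo $r$ distinct primes, whose product exceeds $M^r\ge2^s$. Hence $\tilde w=w$. The copies also obtain a common letter, so they update correctly. The claim follows by induction.

All $M$ runs are therefore true accepting runs. Moreover, a copy in $I$ is not exempt. So in the run bearing its label, every challenge letter was its own.

In the active version, let the investor play the challenger's winning strategy for each copy during that copy's own run, based on the letters it has received. Such a run cannot accept with the copy's own challenge letters. Thus at most $r-1$ copies pay on $\mathcal G$.

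In the passive version, attach an auxiliary verifier, with a true tape, to each copy. In every round of the copy's own run, feed this verifier the copy's die if the verifier is in a challenge state, and the received letter otherwise. If the copy does not supply enough letters, complete the sequence with fresh uniform ones. Each die is thrown after the earlier letters are determined, so the sequence is unpredictable by (10). Each auxiliary verifier therefore accepts with probability at most $\zeta$. If $\mathcal G$ occurs and at least $r$ copies pay, one of these $m$ verifiers accepts.

The discounted loss is at most the number of paying copies. Taking $\zeta=0$ in the active version, we obtain in both cases

$$W_m\le r-1+m(2\varepsilon+m\zeta)\le r-\tfrac78.\qquad∎$$

## 5 PROOFS OF THE LOWER BOUNDS

It remains to supply verifiers. Consider a one-tape machine that uses fewer than $2^t$ steps and cells on an input of length $N$. Its *tableau* has rows $\tau=0,\dots,2^t$, each with $2^t$ cyclically arranged cells over a fixed alphabet $\Gamma$. Row 0 holds the input followed by blanks. Each later entry is a fixed function of the three entries above it. We arrange that cell 0 of the last row holds a special symbol exactly when the machine accepts. Throughout, $N$ is large.

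**Proof of Theorem 2.** Let $k=\lfloor r/2\rfloor-2$. By the time hierarchy theorem (Hennie & Stearns, 1966), some language is decidable in time $O(N^{k+1})$ but not in time $O(N^k)$. A one-tape machine decides it in time $O(N^{2k+2})$, so we may take $t=\lceil(2k+3)\log_2N\rceil$.

We use the game of Chandra, Kozen & Stockmeyer (1981). The verifier holds a claim about one tableau entry, initially the claim of acceptance. The prover names the three entries above it, and the verifier rejects unless they yield the claimed symbol. The challenger selects one of them as the next claim. In row 0 the claim is checked against the input. A true claim can always be defended, while a false claim that passes the check has a false predecessor. So the verifier is provable exactly when the input is accepted.

The tape holds the row and cell numbers, so $s=2t+O(1)$. The control holds the tape position, a bounded amount of further data and, for the final check, the cell number truncated at $N$. With the input built in, it has $O(N\log N)$ states.

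Let $M$ be the least power of $K$ that is at least $N^2$. Then $2^s=O(N^{4k+6})\le M^r$. No configuration can repeat, so $T=M^{r+1}$ is a valid time bound. The active version of Lemma 5 gives an instance of (8) with

$$n=M^{15}=O(N^{30}),\qquad H=M^{r+9}\le n^r.$$

The reduction takes time $O(N^{C'})$ with $C'$ absolute. An algorithm running in time $O(n^{r/100})$ would thus decide the language in time $O(N^{C'}+N^{0.3r})$. This is $O(N^k)$ once $r$ exceeds an absolute constant, a contradiction. ∎

**Proof of Theorem 3.** (a) Membership in EXPTIME follows from consequence 3 with $r=m$. For hardness, take a language in EXPTIME, so that $t$ is polynomial in $N$. We apply the sum-check method of Lund et al. (1992) row by row, in the manner of Fortnow & Lund (1993), and check that it tolerates unpredictable dice.

Let $\mathbb F$ have $2^f$ elements, where $f$ is a multiple of $d=\log_2K$. A field element is then a word of $f/d$ letters. The field can be constructed in time polynomial in $f$ (Shoup, 1990). Embed $\Gamma$ in $\mathbb F$, and interpolate the local rule by a polynomial $\varphi$ of degree less than $|\Gamma|$ in each argument.

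Let $c_\tau:\mathbb F^t\to\mathbb F$ be the multilinear extension of row $\tau$. Let $J(z,y_1,y_2,y_3)$ be the multilinear extension of the indicator that $y_1,y_2,y_3$ are the cells $z-1,z,z+1$. Then

$$c_{\tau+1}(z)=\sum_{y_1,y_2,y_3\in\{0,1\}^t}J(z,y_1,y_2,y_3)\,\varphi\big(c_\tau(y_1),c_\tau(y_2),c_\tau(y_3)\big), \tag{12}$$

because both sides are multilinear in $z$ and agree on $\{0,1\}^t$.

Starting from the claim of acceptance, the verifier reduces a claim $c_{\tau+1}(z)=v$ to a claim about $c_\tau$ in two stages.

1. It removes the $3t$ summation variables in turn. The prover sends a polynomial $\psi$ of degree at most $|\Gamma|$, claimed to be the remaining sum as a function of the next variable. The verifier checks $\psi(0)+\psi(1)=v$, reads a challenge $\xi\in\mathbb F$, fixes that variable to $\xi$, and replaces $v$ by $\psi(\xi)$.

2. Now $y_1,y_2,y_3\in\mathbb F^t$ are fixed. Let $\omega$ be the curve of degree at most two with $\omega(e_i)=y_i$, for three fixed distinct $e_i\in\mathbb F$. The prover sends $\psi$ of degree at most $2t$, claimed to be $c_\tau\circ\omega$. The verifier checks
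$$J(z,y_1,y_2,y_3)\,\varphi\big(\psi(e_1),\psi(e_2),\psi(e_3)\big)=v.$$
It reads a challenge $\xi$ and continues with the claim $c_\tau(\omega(\xi))=\psi(\xi)$.

The verifier rejects if a check fails, and it checks the final claim about $c_0$ directly. Both $J$ and $c_0$ can be evaluated in polynomial space by summing over the Boolean cube. If the input is accepted, the true polynomials make the verifier provable.

If a claim is false and its check succeeds, then $\psi$ is not the true polynomial. The next claim is then false unless $\xi$ is one of at most $|\Gamma|+2t$ values, determined before $\xi$ is read. In an unpredictable sequence, each value has conditional probability at most $2^{-hf}$. For a rejected input the verifier is therefore $\zeta$-sound with

$$\zeta=2^t(3t+1)(|\Gamma|+2t)\,2^{-hf}.$$

A suitable $f=O(t+N)$ gives $\zeta\le2^{-N}$. The tape length $s$ and the number of control states are then polynomial in $N$.

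Take $m=\lceil s^{1/\theta}\rceil$, so that $r\ge s$. Choose $M$ polynomially large and $T=M2^s$. All hypotheses of the passive version of Lemma 5 hold, and it gives the reduction.

(b) We use Shamir's (1992) protocol for quantified Boolean formulas in the form given by Shen (1992). Over $\mathbb F$, its verifier runs in time polynomial in $N$ and $f$, and a true formula can be defended against all challenges. A false formula is rejected unless one of $N^{O(1)}$ challenges falls in a set of $N^{O(1)}$ field elements determined before that challenge is drawn.

As in (a), a suitable $f=O(N)$ makes the verifier $2^{-N}$-sound on false formulas. Choose $m$ and $M$ as before. Now $T$ is polynomial, and so is $H=M^8T$.

(c) The prover writes $r$ vertices on the tape, and the verifier checks that each pair is adjacent. There are no challenges, so the verifier is provable if an $r$-clique exists and $0$-sound otherwise. It has $s=r\lceil\log_2N\rceil$, has $O(N^2\log N)$ control states, and takes $O(\log N)$ steps. Let $M$ be the least power of $K$ that is at least $N^3$, and take $T=M$. The passive version of Lemma 5 gives $n=O(N^{45})$ and $H=M^9\le n$. ∎

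## 6 CONCLUSION

The expected return and the worst case both decompose over independent assets, but every criterion of Neuneier & Mihatsch strictly between them loses this property in a strong sense. For rational $\kappa$, two actions and horizon at most $n^r$, estimating the risk premium within a factor $m/r$ takes deterministic time $n^{\Theta(r)}$. Choosing another law-invariant coherent rule avoids the lower bound only if that rule is a plain mixture of mean and worst case.

The bonds are artificial, and the constant $1/100$ has not been optimized. The unconditional matching bound uses both decisions and a horizon that grows with $r$. Without decisions we have proved EXPTIME-hardness, but the matching exponent only under the exponential time hypothesis.
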